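# The Cost of Smoothing in Inverse Problems with Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

To condition a normalizing flow on an observation, one usually replaces the hard constraint by a Gaussian kernel whose width $\sigma$ is a tuning parameter. We ask what this relaxation costs on typical observations when the true noise level is $s\neq\sigma$. For $m$ measurements that are $L$-Lipschitz in the latent variable, the answer at low signal-to-noise ratio is governed by one number, $\Delta=L^2\sqrt m\,|\sigma^2-s^2|/\sigma^4$. We show that every sampler needs $e^{\Omega(\Delta^2)}$ evaluations of some one-layer additive coupling flow, and we give a sampler that uses $e^{O(\Delta^2)}$ evaluations of any flow, up to a polynomial factor. Consequently, noiseless observations are tractable exactly when $\sigma\gtrsim L(m/\log m)^{1/4}$. For noisy observations, slightly more smoothing can turn a polynomial-time problem into an NP-hard one.

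## 1 Introduction

We study conditional sampling from a pre-trained normalizing flow. Whang, Lindgren and Dimakis (2021) proved that conditioning exactly on some coordinates of a flow is NP-hard. They therefore smooth the observation with a Gaussian kernel of width $\sigma$, and fit a second flow, the *pre-generator*, to the resulting latent posterior. They advise taking $\sigma$ as large as the task permits.

This leaves open whether smoothing removes the hardness. Their reduction uses a steep flow and an observation that the flow essentially never produces. One might hope that a flow with small Lipschitz constant, conditioned on one of its own measurements, is easy to handle, and becomes easier as $\sigma$ grows.

Both hopes fail. Concretely, suppose the $m$ measurements are an $L$-Lipschitz function of the latent variable and carry Gaussian noise of level $s\ge0$. The relevant quantity is the *mismatch*
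$$
\Delta=\frac{L^2\sqrt m\,|\sigma^2-s^2|}{\sigma^4}.
$$

**Our contributions:**

- We prove that smoothed conditioning requires $e^{\Omega(\Delta^2)}$ evaluations of the flow, even on typical observations. For explicitly given flows it is NP-hard once $\Delta$ is polynomially large. The same holds for training a pre-generator to within $c\Delta^2$ of the optimal variational loss.
- We give an annealing algorithm that matches this exponent at low signal-to-noise ratio. It needs no convexity and no bound on second derivatives.
- We use these bounds to find which values of $\sigma$ are tractable. For noisy observations, a narrow tractable window around $\sigma=s$ is separated by a hard region from the tractable range of very large $\sigma$.

## 2 Background

### 2.1 Flows and Measurements

A flow is a bijection $f:\mathbb R^d\to\mathbb R^d$ applied to a latent variable $z\sim\gamma$, where $\gamma$ denotes the standard Gaussian law in any dimension. An *additive coupling layer* has the form $(z_1,z_2)\mapsto(z_1,z_2+G(z_1))$.

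Given a measurement function $A:\mathbb R^d\to\mathbb R^m$ with $m\le d$, we put $g=A\circ f$ and assume that $g$ is $L$-Lipschitz in the Euclidean norm $|\cdot|$. Observations come from the flow itself:
$$
y=g(z^*)+s\xi,\qquad z^*\sim\gamma,\ \xi\sim\gamma\ \text{ independent}. \tag{1}
$$
We count arithmetic operations and Gaussian draws at unit cost and disregard rounding. The letters $C,c$ denote positive absolute constants.

### 2.2 Smoothed Conditioning

The smoothed posterior in latent space is
$$
\mu_y(dz)\propto\exp\Big(-\frac{|g(z)-y|^2}{2\sigma^2}\Big)\gamma(dz). \tag{2}
$$
Up to an additive constant, the loss used by Whang et al. for a pre-generator with law $q$ is $D_{\rm KL}(q\,\|\,\mu_y)$. A sampler has *error* $\varepsilon$ if the total variation distance between $\mu_y$ and the law of its output given $y$ is at most $\varepsilon$ on average over (1).

## 3 Hardness of Smoothed Conditioning

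We begin with the lower bound. Appendix A contains the formal reduction and the proof.

**Theorem 1.** *Suppose $\sigma\ge CL$, $\sigma^2\ge CLs$ and $\Delta\ge C$. Consider flows with one additive coupling layer in dimension $d=3m$, observed through a scaled coordinate mask, for which $g$ is $L$-Lipschitz.*

1. *A black-box sampler with error $1/2$ on all such flows needs $e^{c\Delta^2}$ evaluations of the flow, its inverse or its Jacobian.*
2. *Let the flow be given explicitly, and let $L,s,\sigma$ be efficiently computable functions of $m$. A polynomial-time sampler with error $1/2$ implies $RP=NP$ if $\Delta\ge m^{\Omega(1)}$. It refutes the randomized exponential time hypothesis if $\Delta^2/\log m\to\infty$.*

*Both statements also hold for the task of producing, with probability $1/2$, a pre-generator with $D_{\rm KL}(q\,\|\,\mu_y)\le c\Delta^2$.*

The mechanism is a bias in (2). When $\sigma>s$, the observation has less variance than the kernel expects, so the posterior favors latent regions where the flow's output has less variance. When $\sigma<s$ the preference is reversed. A Lipschitz flow can rescale all $m$ outputs by $1\pm h/\sqrt m$ over a latent distance $h$, and this changes the posterior weight by a factor $e^{\Omega(\Delta h)}$. That factor can move the posterior onto a hidden set of prior mass $e^{-c\Delta^2}$.

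The first two hypotheses only require $L$ to be small. If they fail, one can apply the theorem with a smaller Lipschitz constant. For example, noiseless observations with $\sigma\le CL$ require $e^{\Omega(m)}$ evaluations.

## 4 Smoothed Conditioning by Noise-Matched Annealing

**Notation.** Put $\lambda=s/\sigma^2$ and $\kappa=|\sigma^{-2}-\lambda^2|$, so that $\Delta=\kappa L^2\sqrt m$.

**Where the mismatch enters.** Write $g^*=g(z^*)$. Up to a constant, the exponent in (2) equals
$$
\Big[\lambda\langle\xi,g\rangle-\frac{\lambda^2}{2}|g-g^*|^2\Big]-\frac{\sigma^{-2}-\lambda^2}{2}\,|g-g^*|^2 .
$$
The bracket is the correct log-likelihood for the observation $\lambda g^*+\xi$. Under the prior, the last term fluctuates by $O(\Delta)$. This suggests treating $\mu_y$ as a perturbation of a correctly specified posterior.

**The annealing path.** Lowering the smoothing parameter from $\infty$ to $\sigma$ can pass through the hard region of Theorem 1, even when the endpoint is easy. We instead add a Gaussian bridge to the exponent, scaled so that no stage has more mismatch than the last one.

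> **Algorithm 1.** Input: $y,\sigma,s$, a number of steps $\tau$, and access to values of $g$.
>
> 1. Draw independent $\zeta_1,\dots,\zeta_d\sim\mathcal N(0,I_m)$ with average $\bar\zeta$, and define
> $$H_j(z)=-\frac jd\,\frac{|g(z)-y|^2}{2\sigma^2}+\frac{\lambda}{\sqrt d}\sum_{i\le j}\langle\zeta_i-\bar\zeta,\,g(z)\rangle .$$
> 2. Draw $z\sim\gamma$ and set $\varrho=d/(d+1)$.
> 3. For $j=1,\dots,d$, repeat $\tau$ times: propose $z'\sim\mathcal N(\varrho z,(1-\varrho^2)I)$, and move to $z'$ with probability $\frac12\min\{1,e^{H_j(z')-H_j(z)}\}$.
> 4. Return $z$. The conditional image is $f(z)$.

**Theorem 2.** *Let $g$ be any $L$-Lipschitz map and let $0<\varepsilon\le1/2$. Suppose*
$$
\sigma\ge CL\qquad\text{and}\qquad\sigma^2\ge CLs\sqrt{\Delta^2+\log(d/\varepsilon)}. \tag{3}
$$
*Then Algorithm 1 with $\tau=\lceil(d/\varepsilon)^Ce^{C\Delta^2}\rceil$ has error $\varepsilon$.*

The proof is in Appendix B.

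**Scope.** Under (3), the two theorems match up to the constant in the exponent and a polynomial factor. For noiseless observations, (3) reduces to $\sigma\ge CL$. We claim no upper bound outside (3), and we have not optimized the polynomial.

Condition (3) does not force the posterior to resemble the prior. For a scaled coordinate projection with $s=\sigma$, their expected KL divergence is $\frac m2\log(1+L^2/\sigma^2)$, which can be of order $m/\log d$.

## 5 Related Work

**Posterior sampling with generative priors.** The closest earlier result is the hardness theorem of Whang et al. (2021), from which we take the idea of placing a formula inside a coupling layer. Gupta et al. (2024) proved hardness on typical, correctly modeled observations for diffusion priors, under cryptographic assumptions. Our lower bound needs only worst-case assumptions, and it applies to flows whose correctly specified posterior is tractable. Xun, Gupta and Price (2025) sample posteriors of globally or locally log-concave priors by annealing through noisier copies of the observation. At $s=\sigma$, our path is of this kind.

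**Misspecified noise.** The target (2) is the Gaussian-kernel posterior of approximate Bayesian computation. Fearnhead and Prangle (2012) showed that adding the kernel's noise to the data makes it calibrated. Ackerman, Freer and Roy (2010) showed that noise can make conditioning computable. It is also well known in statistical physics that mismatched models can be glassy (Zdeborová and Krzakala, 2016). We are not aware of earlier matching bounds on the cost of sampling as a function of the mismatch.

**Annealing and functional inequalities.** Our update is a lazy version of the preconditioned Crank–Nicolson step (Cotter et al., 2013). Huang et al. (2025) analyzed annealing through weak Poincaré inequalities, obtained by stochastic localization (Eldan, 2013) and comparison with a planted model. We follow that outline. Du et al. (2026) use it for the Sherrington–Kirkpatrick model, and Galanis, Štefankovič and Zhang (2026) analyze annealing through covariances with a single observable. These works concern particular random Hamiltonians, whereas our $g$ is arbitrary. The test functions in Lemma 4 are Appell polynomials, which also appear in recent work on the KLS conjecture (Balasubramanian and Kasiviswanathan, 2026; see also Li and Zadik, 2026).

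## 6 Choosing the Smoothing Parameter

Take $d=3m$ and constant error. The table shows when polynomially many evaluations suffice for all flows. In the first row we assume $\sigma\ge CL$, and in the others $s/(L\sqrt{\log m})\to\infty$. Each entry is the condition $\Delta=O(\sqrt{\log m})$, which is necessary by Theorem 1 and sufficient by Theorem 2.

| Regime | Order of $\Delta$ | Tractable if and only if |
|---|---|---|
| $s=0$ | $L^2\sqrt m/\sigma^2$ | $\sigma\gtrsim L(m/\log m)^{1/4}$ |
| $s/2\le\sigma\le2s$ | $(L/s)^2\sqrt m\,\lvert\sigma/s-1\rvert$ | $\lvert\sigma/s-1\rvert\lesssim(s/L)^2\sqrt{(\log m)/m}$ |
| $\sigma\ge2s$ | $L^2\sqrt m/\sigma^2$ | $\sigma\gtrsim L(m/\log m)^{1/4}$ |

**More smoothing can hurt.** Let $s=L\log m$. Sampling takes polynomial time at $\sigma=s$. It is NP-hard from $\sigma=(1+m^{-0.49})s$ up to $\sigma=Lm^{0.24}$. It takes polynomial time again at $\sigma=Lm^{1/4}$.

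**Adding noise can help.** If $s<\sigma$, we may add independent Gaussian noise of variance $\sigma^2-s^2$ to the observation. This replaces the target by the calibrated posterior of Fearnhead and Prangle and makes $\Delta=0$. For a noiseless observation and $\sigma=L\log m$, the worst-case cost falls from $\exp(\Theta(m/\log^4m))$ to a polynomial.

## 7 Conclusion

At low signal-to-noise ratio, the worst-case cost of smoothed conditioning is $e^{\Theta(\Delta^2)}$, up to a polynomial factor. A smoothing kernel therefore guarantees tractability only if it is very wide or closely matches the noise in the data. The lower bound is a worst case over flows, and it remains to be seen how strongly trained flows exhibit the variance bias behind it.

## A Proof of the Hardness Result

### A.1 Preliminaries

We use an asymptotically good code (Spielman, 1996). There are constants $C_0\in\mathbb N$ and $\rho\in(0,1)$ such that, for all large $n$ and $k=C_0n$, there is a polynomial-time encoding $\mathrm{Enc}:\{0,1\}^n\to\{\pm1\}^k$ that can be decoded from $\rho^2k$ errors in polynomial time. We also use the bound $\gamma(|w|>2\sqrt k)\le e^{-k/2}$ in $\mathbb R^k$.

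**Theorem 3.** *Assume the hypotheses of Theorem 1 and let $n=\lfloor c\Delta^2\rfloor$. There are a scaled mask $A$, a polynomial-time map $\mathrm{Dec}:\mathbb R^{3m}\to\{0,1\}^n$, and for every $F:\{0,1\}^n\to\{0,1\}$ an additive coupling layer $f$, such that:*

1. *$A\circ f$ is $L$-Lipschitz.*
2. *Evaluating $f$, its inverse or its Jacobian takes polynomial time and one evaluation of $F$.*
3. *If $F$ is satisfiable, then with probability at least $0.99$ over (1),*
$$\mu_y\{z:F(\mathrm{Dec}(z))=0\}\le e^{-n}.$$

In the proof we first choose $c$ small and then $C$ large. Rescaling $A,s,\sigma$ together preserves $\Delta$, so we may assume $L=3$. The hypotheses give
$$\Delta/\sqrt m\le\max(L^2/\sigma^2,\,L^2s^2/\sigma^4)\le C^{-2}.$$
Thus we may assume that $n$ is large and that $\sqrt k\le\Delta\le\sqrt m/2$.

### A.2 Construction of the Coupling Layer

Write $z=(w,u,u')\in(\mathbb R^m)^3$, and let $\bar w$ consist of the first $k$ coordinates of $w$. Let $\mathrm{Dec}(z)$ be the decoding of $\operatorname{sign}(\bar w)$. Define
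$$
h(w)=\max_{a:F(a)=1}\big(\rho\sqrt k-|\bar w-3\,\mathrm{Enc}(a)|\big)_+ ,
$$
with $h=0$ if $F$ is unsatisfiable. This function is $1$-Lipschitz and at most $\Delta$.

If $|\bar w-3\,\mathrm{Enc}(a)|\le2\rho\sqrt k$, then at most $4\rho^2k/9$ signs are wrong, so $\mathrm{Dec}(z)=a$. Hence, near any point, only the term $a=\mathrm{Dec}(z)$ can be nonzero. So $h$ is determined locally by one value of $F$, and $h(w)>0$ implies $F(\mathrm{Dec}(z))=1$.

Since $h(w)>0$ forces $|\bar w|>2\sqrt k$, we have $\gamma(h>0)\le e^{-k/2}$. If $F(a)=1$, then integrating over the cube of half-width $\rho/2$ around $3\,\mathrm{Enc}(a)$ gives
$$
\gamma\big(h\ge\rho\sqrt k/2\big)\ge e^{-C_1k} \tag{4}
$$
for an absolute constant $C_1\ge2$.

Let $D=\sigma^2-s^2$, so that $|D|=\Delta\sigma^4/(9\sqrt m)$. Let $\Pi$ be the projection onto the centered ball of radius $2\sqrt m$. We set
$$
r(w)=1-\operatorname{sign}(D)\frac{h(w)}{\sqrt m}\in\Big[\frac12,\frac32\Big],\qquad f(w,u,u')=\big(w,\,u,\,u'+r(w)\Pi u\big),
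$$
and let $A$ select the last block. The map $A\circ f$ has Lipschitz constants at most $2$, $3/2$ and $1$ in the three blocks, so it is $3$-Lipschitz. This proves parts 1 and 2.

### A.3 The Smoothed Posterior Finds Satisfying Assignments

**Typical observations.** Except with probability $e^{-k/2}+e^{-m/2}$, we have $h(w^*)=0$ and $\Pi u^*=u^*$. In that case $y$ equals $u^*+u'^*+s\xi$, a vector with law $\mathcal N(0,(s^2+2)I)$. Put $b=|y|^2/m$. By Chebyshev's inequality and $s^2+2\le\sigma^4$, with probability at least $0.99$,
$$
|b-(s^2+2)|\le\frac{20(s^2+2)}{\sqrt m}\le\frac{180|D|}{\Delta}\le\frac{|D|}4. \tag{5}
$$
Fix such a $y$. Then $b\le2(s^2+\sigma^2)$, so $\sqrt b/\sigma^2\le1/C$.

**Removing the projection.** Put $S=\sigma^2+1$ and $\phi(x)=e^{-|y-x|^2/(2S)}$. Integrating out $u'$ and $u$ shows that the $w$-marginal of $\mu_y$ is proportional to $M(r(w))\gamma(dw)$, where $M(r)=\mathbb E\phi(r\Pi u)$. Without the projection, the integral is
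$$
M_0(r)=\mathbb E\phi(ru)=S^{m/2}e^{\Psi(S+r^2)},\qquad\Psi(v)=-\frac m2\Big(\log v+\frac bv\Big).
$$

The law proportional to $\phi(ru)\gamma(du)$ is $\mathcal N(ry/v,(S/v)I)$ with $v=S+r^2$. Its second moment is at most $2m$, so it gives the ball mass at least $1/2$. Hence $M(r)\ge M_0(r)/2$.

On the ball, $\log\phi$ oscillates by at most $m(4\sqrt b+2)/S\le m/4$. The event $|u|>2\sqrt m$ therefore contributes at most $e^{-m/2}e^{m/4}M(1)\le M(1)/2$ to $M(1)$. Hence $M(1)\le2M_0(1)$.

**The variance bias.** We have
$$h/\sqrt m\le|r^2-1|\le3h/\sqrt m\le|D|/4.$$
By (5), for every $v$ between $S+1$ and $S+r^2$, the difference $v-b$ has the sign of $D$ and magnitude at least $|D|/2$. Also $v\le2\sigma^2$. Since $\Psi'(v)=-m(v-b)/(2v^2)$ and $r^2-1$ has the sign of $-D$,
$$
\Psi(S+r^2)-\Psi(S+1)\ge\frac{m|D|}{16\sigma^4}\cdot\frac h{\sqrt m}=\frac{\Delta h}{144}.
$$
Thus $M(r(w))\ge\frac14M(1)e^{\Delta h(w)/144}$. Together with (4), this gives
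$$
\mu_y(h=0)\le4\exp\big(C_1k-\rho\Delta\sqrt k/288\big).
$$
Choose $c$ so that $\sqrt k\le\rho\Delta/(576C_1)$. The right side is then at most $4e^{-C_1k}\le e^{-n}$, which proves Theorem 3. ∎

### A.4 Consequences for Approximate Inference

Given a satisfiable $F$, generate $y$ from (1), run the sampler and apply $\mathrm{Dec}$. A sampler with error $1/2$ finds a satisfying assignment with probability at least $0.99(1-e^{-n})-1/2\ge1/5$.

Now suppose that a training procedure returns $q$ with $D_{\rm KL}(q\,\|\,\mu_y)\le n/4$ with probability $1/2$. For any event $B$, data processing gives
$$D_{\rm KL}(q\,\|\,\mu_y)\ge q(B)\log\frac1{\mu_y(B)}-\log2.$$
So $\mu_y(B)\le e^{-n}$ implies $q(B)\le1/2$. One draw from $q$ therefore succeeds with overall probability at least $0.49/2\ge1/5$.

For part 1 of Theorem 1, let $F$ be the indicator of a uniformly random string. A procedure that makes $T$ evaluations, plus one to generate $y$, finds that string with probability at most $(T+2)2^{-n}$. Hence $T\ge2^n/5-2$.

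For part 2, let $F$ be a 3-SAT formula on $n'$ variables. Take the least admissible $m$ with $n\ge n'$, and add dummy variables. Then $m=\mathrm{poly}(n')$ in the first case and $m=2^{o(n')}$ in the second. Repeating the procedure and checking its output decides 3-SAT with one-sided error in time $\mathrm{poly}(m)$. The randomized exponential time hypothesis rules out time $2^{o(n')}$. ∎

## B Proof of the Sampling Guarantee

### B.1 Preliminaries

For tensors, $|\cdot|$ is the Euclidean norm of the entries. For random tensors, $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$. We write $\nu(F)=\int F\,d\nu$. We use the following standard facts about standard Gaussian vectors $Z$ and $N$.

- **Poincaré.** $\|F(Z)-\mathbb EF\|\le\|\nabla F(Z)\|$, also for tensor-valued $F$.
- **Concentration.** If $F$ is $1$-Lipschitz and $0\le\beta<1/2$, then $\mathbb Ee^{\beta(F-\mathbb EF)^2}\le(1-2\beta)^{-1/2}$.
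- **Maurey–Pisier** (Pisier, 1986). For locally Lipschitz $F$, $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{2|\nabla F|^2}$.
- **Covariance.** $\operatorname{Cov}(F_1(Z),F_2(Z))=\mathbb E\langle\nabla F_1(Z),\nabla F_2(\tilde Z)\rangle$, where $\tilde Z$ is a copy of $Z$ whose correlation with $Z$ is drawn uniformly from $[0,1]$.
- **Parseval.** If $\bar F_i(x)=\mathbb EF_i(x+N)$, then $\mathbb E[F_1(x+N)F_2(x+N)]=\sum_k\langle\nabla^k\bar F_1(x),\nabla^k\bar F_2(x)\rangle/k!$.

Let $\Gamma$ be the law of two standard Gaussian vectors in $\mathbb R^d$ with correlation $d/(d+1)$. For a probability measure $\nu$ with density $p$ relative to $\gamma$, define
$$
\mathcal E_\nu(\varphi)=\int(\varphi(z)-\varphi(z'))^2\min\{p(z),p(z')\}\,d\Gamma .
$$
The update in Algorithm 1 with target $\nu$ is a reversible kernel $P$ with spectrum in $[0,1]$, and $\mathcal E_\nu(\varphi)=4\langle\varphi,(I-P)\varphi\rangle_\nu$. Since $x^{2\tau}(1-x)\le1/(2\tau)$ on $[0,1]$,
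$$
\mathcal E_\nu(P^\tau\varphi)\le2/\tau\qquad\text{for }0\le\varphi\le1. \tag{6}
$$

Write $\chi(\nu|\nu')=\int(d\nu/d\nu')\,d\nu$. For $0\le\varphi\le1$, Cauchy–Schwarz gives
$$
\nu(\varphi)\le\sqrt{\chi(\nu|\nu')\,\nu'(\varphi)},\qquad\mathcal E_\nu(\varphi)\le\sqrt{2\chi(\nu|\nu')\,\mathcal E_{\nu'}(\varphi)}. \tag{7}
$$
The second bound uses $\min(a,b)^2/\min(a',b')\le a^2/a'+b^2/b'$.

### B.2 Functions Orthogonal to the Observation

In this subsection and the next, $Y=G(Z)+N$, where $Z$ and $N$ are independent standard Gaussians and $G$ is an $\ell$-Lipschitz map from $\mathbb R^d$ to any Euclidean space. We fix an integer $K\ge1$ with $16\ell^2K\le1$. The Jacobian of $G$ is $J$, and $\pi_y$ is the law of $Z$ given $Y=y$.

**Lemma 4.** *Let $\varphi(z,y)$ be measurable with $|\varphi|\le1$, and continuously differentiable in $z$ with bounded gradient. If $\mathbb E[\varphi(Z,Y)\mid Y]=0$, then*
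$$
\big\|\mathbb E[\varphi(Z,Y)\mid Z]\big\|\le4\|\nabla_z\varphi(Z,Y)\|+2^{1-K}.
$$

*Proof.* Put $\Phi(z,x)=\mathbb E\varphi(z,x+N)$ and
$$
u_k(z)=\frac{(\nabla_x^k\Phi)(z,G(z))}{\sqrt{k!}},\qquad v_k(z)=\frac{(\nabla_x^k\nabla_z\Phi)(z,G(z))}{\sqrt{k!}}.
$$
Let $a_k=\|u_k(Z)\|$ and $b_k=\|v_k(Z)\|$. We must bound $a_0$. By Parseval, $\sum a_k^2\le1$ and $\sum b_k^2=\|\nabla_z\varphi\|^2$.

The chain rule gives $\nabla u_k=v_k+\sqrt{k+1}\,J^\top u_{k+1}$ almost everywhere, with $J^\top$ acting on one index. For $k<K$ we have $\ell\sqrt{k+1}\le1/4$, so Poincaré yields
$$
\|u_k-\mathbb Eu_k\|\le b_k+a_{k+1}/4. \tag{8}
$$

Next we bound the symmetric tensor $T=\mathbb Eu_k$. There is a polynomial $p$ of degree at most $k$ with $\nabla^kp=\sqrt{k!}\,T$ and $\mathbb E\nabla^jp(G(Z))=0$ for all $j<k$. To construct it, choose its homogeneous parts in decreasing order of degree. Put $t_j(z)=(\nabla^jp)(G(z))/\sqrt{j!}$. For $j<k$, the tensor $t_j$ has mean zero and $\nabla t_j=\sqrt{j+1}\,J^\top t_{j+1}$. Iterating Poincaré gives $\|t_j\|\le4^{j-k}|T|$.

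Gaussian convolution is invertible on polynomials, so some polynomial $\tilde p$ satisfies $\mathbb E\tilde p(x+N)=p(x)$. By the hypothesis on $\varphi$ and Parseval,
$$
0=\mathbb E[\varphi(Z,Y)\tilde p(Y)]=|T|^2+\sum_{j<k}\mathbb E\langle u_j,t_j\rangle .
$$
Hence $|T|\le\sum_{j<k}4^{j-k}a_j$. Combining this with (8),
$$
a_k\le b_k+\frac{a_{k+1}}4+\sum_{j<k}4^{j-k}a_j\qquad(k<K).
$$
Multiply by $2^{-k}$ and sum over $k<K$. The quantity $S=\sum_{k<K}2^{-k}a_k$ satisfies
$$
S\le\frac2{\sqrt3}\|\nabla_z\varphi\|+\frac S2+2^{-K-1}+\frac S7 .
$$
Rearranging and using $a_0\le S$ proves the lemma. ∎

### B.3 A Weak Poincaré Inequality

Define
$$
\omega(\nu)=\sup\{\operatorname{Var}_\nu\varphi:\ 0\le\varphi\le1,\ \mathcal E_\nu(\varphi)<16^{-K}\}.
$$

**Lemma 5.** $\mathbb E\,\omega(\pi_Y)\le Cd^3\,2^{-K/2}$.

*Proof.* Each $\pi_y$ has bounded density relative to $\gamma$, so the supremum may be restricted to a fixed countable $L^2(\gamma)$-dense family of $[0,1]$-valued functions. We can therefore choose near-maximizers measurably in $y$. It suffices to bound $\mathbb E\operatorname{Var}(\varphi\mid Y)$ for a measurable $\varphi(z,y)\in[0,1]$ with
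$$\mathcal E:=\mathbb E\,\mathcal E_{\pi_Y}(\varphi(\cdot,Y))\le16^{-K}.$$

Let $U_t=tZ+B_t$ for an independent Brownian motion $B$. Given $U_t$, the law of $Z$ is $\mathcal N(U_t/(1+t),I/(1+t))$. Put $U=U_d$, $\bar\varphi(U,Y)=\mathbb E[\varphi\mid U,Y]$ and $\delta=\|\varphi-\bar\varphi\|^2$.

*Step 1: $\delta\le4^{-K}$.* Let $\hat{\mathbb E}$ refer to drawing $(U,Y)$ from its true law and then drawing $Z,Z'$ independently from the law of $Z$ given $U$ alone. The pair $(Z,Z')$ has law $\Gamma$. Write $w=p(Y|Z)/p(Y|U)$ and $w'=p(Y|Z')/p(Y|U)$ for the ratios of conditional densities. By Bayes' rule,
$$
2\delta=\hat{\mathbb E}\big[ww'(\varphi(Z,Y)-\varphi(Z',Y))^2\big],\qquad\mathcal E=\hat{\mathbb E}\big[\min(w,w')(\varphi(Z,Y)-\varphi(Z',Y))^2\big].
$$
We have $(ww')^2/\min(w,w')\le w^2w'+ww'^2$, and $w,w'$ are independent with mean $1$ given $(U,Y)$. Cauchy–Schwarz thus gives $2\delta\le(2\mathcal E\,\hat{\mathbb E}w^2)^{1/2}$. By convexity of $x\mapsto1/x$,
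$$
\hat{\mathbb E}w^2\le\hat{\mathbb E}\int\frac{p(y|Z)^2}{p(y|Z')}\,dy=\hat{\mathbb E}e^{|G(Z)-G(Z')|^2}\le\Big(1-\frac{4\ell^2}{d+1}\Big)^{-d/2}\le2 .
$$
Hence $\delta\le\sqrt{\mathcal E}\le4^{-K}$.

*Step 2: a smooth approximation.* Let $\psi(z,y)=\mathbb E\,\bar\varphi(d\cdot z+\sqrt d\,\eta,\,y)$ with $\eta\sim\gamma$. Then $\psi(Z,Y)=\mathbb E[\bar\varphi\mid Z,Y]$, so
$$\delta=\|\varphi-\psi\|^2+\|\psi-\bar\varphi\|^2.$$
The function $\psi$ is smooth in $z$, with $\nabla_z\psi=\sqrt d\,\mathbb E[\eta\bar\varphi]$. Bessel's inequality gives $|\nabla_z\psi|^2\le d\operatorname{Var}(\bar\varphi\mid Z,Y)$. Therefore
$$
\|\varphi-\psi\|^2\le\delta,\qquad\mathbb E\operatorname{Var}(\psi\mid Y,U)\le\delta,\qquad\|\nabla_z\psi\|^2\le d\,\delta. \tag{9}
$$

*Step 3: localization.* Let $c_i(t)=\operatorname{Cov}(\psi,Z_i\mid Y,U_t)$. The variance identity of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022), applied to $\pi_Y$, reads
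$$
\mathbb E\operatorname{Var}(\psi\mid Y)=\mathbb E\operatorname{Var}(\psi\mid Y,U)+\sum_{i=1}^d\int_0^d\mathbb E\,c_i(t)^2\,dt. \tag{10}
$$
Condition on $U_t$ and standardize $Z$. This only shrinks Lipschitz constants and gradients, so Lemma 4 applies to
$$\tilde\psi=\operatorname{sign}(c_i(t))\big(\psi-\mathbb E[\psi\mid Y,U_t]\big).$$
Let $X_i=Z_i-\mathbb E[Z_i\mid U_t]$, which given $U_t$ is a centered Gaussian of variance at most $1$. Applying Cauchy–Schwarz and averaging over $U_t$,
$$
\mathbb E|c_i(t)|=\mathbb E[\tilde\psi X_i]\le4\sqrt{d\,\delta}+2^{1-K}\le6\sqrt d\,2^{-K}.
$$
Also $\mathbb Ec_i(t)^4\le\mathbb EX_i^4\le3$. By Hölder's inequality, $\mathbb Ec_i(t)^2\le3^{1/3}(6\sqrt d\,2^{-K})^{2/3}$. Substituting into (10) and using (9) completes the proof. ∎

### B.4 Changing the Signal-to-Noise Ratio

The next lemma transfers rare events from correctly specified data to mismatched data.

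**Lemma 6.** *Let $G$ be $L$-Lipschitz with $\mathbb EG(Z)=0$ and Jacobian of rank at most $m$. For $a\ge0$, let $Q_a$ be the law of $aG(Z)+N$. If $\theta=|a^2-b^2|\le1/(4L^2)$, then every event $B$ satisfies*
$$
Q_a(B)\le e^{\theta^2L^4m}\,Q_b(B)^{1/2}.
$$

*Proof.* We may assume that $\theta>0$ and that $B$ has positive Lebesgue measure. Let $F(x)=\mathbb P(x+N\in B)$ and $p(t)=\mathbb EF(\sqrt t\,G(Z))$. Put $\Sigma=J(Z)J(\tilde Z)^\top$ and $X=N^\top\Sigma N-\operatorname{tr}\Sigma$. For $t>0$, the covariance formula gives
$$
p'(t)=\frac{\mathbb E\langle G,\nabla F(\sqrt t\,G)\rangle}{2\sqrt t}=\frac12\mathbb E\langle\Sigma,\nabla^2F(\sqrt t\,G)\rangle=\frac12\mathbb E\big[X\,\mathbf 1_B(\sqrt t\,G+N)\big].
$$
The matrix $\Sigma$ is independent of $N$. Its symmetric part has operator norm at most $L^2$ and squared Frobenius norm at most $L^4m$. Since $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le1/4$, we get $\mathbb Ee^{\pm\theta X}\le e^{2\theta^2L^4m}$.

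Let $I(t)=-\log p(t)$. By Jensen's inequality, the conditional mean of $\pm\theta X$ given $\sqrt t\,G+N\in B$ is at most $I(t)+2\theta^2L^4m$. Thus
$$|I'|\le\frac I{2\theta}+\theta L^4m.$$
Grönwall's inequality on an interval of length $\theta$ gives $I(b^2)\le2\big(I(a^2)+\theta^2L^4m\big)$, which is the claim. ∎

### B.5 Proof of Theorem 2

Shifting $g$ and $y$ by the same vector changes neither the algorithm nor its target, so we assume $\gamma(g)=0$. Put
$$\Lambda=\Delta^2+\log(d/\varepsilon),\qquad R=e^{C_2\Lambda},\qquad K=\lceil C_3\Lambda\rceil.$$
We choose $C_2$, then $C_3$, then the constant $C$ of the theorem, each sufficiently large. By (3) and the choice of $\tau$, we may assume
$$
K\ge2,\qquad16\lambda^2L^2K\le1,\qquad\kappa L^2\le1/32,\qquad\tau>4R\cdot256^K .
$$
Poincaré gives $\gamma(|g|^2)\le L^2m$. Concentration for $|g|/L$ then yields
$$
\gamma\big(e^{t|g|^2/L^2}\big)\le e^{2tm}(1-4t)^{-1/2}\le e^{6tm}\qquad(0\le t\le1/8). \tag{11}
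$$

**Rewriting the targets.** Let $\mu_j\propto e^{H_j}\gamma$, so that $\mu_0=\gamma$ and $\mu_d=\mu_y$. The vectors $N_i=\zeta_i-\bar\zeta+\xi/\sqrt d$ are independent standard Gaussians, independent of $z^*$. Set
$$
a=\begin{cases}1/s&\text{if }s^2\ge\sigma^2/2,\\0&\text{otherwise,}\end{cases}\qquad V_i=\frac{a\,g(z^*)}{\sqrt d}+N_i .
$$
Expanding $H_j$ shows that $\mu_j\propto e^{(j/d)W}\pi_j$, where
$$
\pi_j(dz)\propto\exp\Big(\frac\lambda{\sqrt d}\sum_{i\le j}\langle V_i,g(z)\rangle-\frac{j\lambda^2}{2d}|g(z)|^2\Big)\gamma(dz),
$$
$$
W(z,z^*)=\alpha\langle g(z^*),g(z)\rangle-\frac{\sigma^{-2}-\lambda^2}2|g(z)|^2-W_0 .
$$
Here $\alpha=\sigma^{-2}-\lambda a$, and the constant $W_0$ centers $W$ under $\gamma\otimes\gamma$. The two cases have the following properties.

- If $a=1/s$, then $\alpha=0$ and $|a^2-\lambda^2|=\kappa(\sigma^2+s^2)/s^2\le3\kappa$. In particular, $W$ does not depend on $z^*$.
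- If $a=0$, then $0\le\alpha\le2\kappa$ and $|a^2-\lambda^2|\le\kappa$. Moreover, $V=(V_1,\dots,V_d)$ is independent of $z^*$.

In both cases $|\nabla W|^2\le8\kappa^2L^2(|g(z)|^2+|g(z^*)|^2)$. Apply Maurey–Pisier to $\pm2W$, and then (11) with $t=64\kappa^2L^4$, to get
$$
(\gamma\otimes\gamma)\big(e^{2|W|}\big)\le2e^{768\Delta^2}. \tag{12}
$$

**A good event.** Call $(V,z^*)$ *good* if
$$
\omega(\pi_j)\le R^{-16},\quad\chi(\pi_{j-1}|\pi_j)\le R\quad(1\le j\le d),\qquad\pi_j\big(e^{2|W|}\big)\le\sqrt R\quad(0\le j\le d).
$$
We first consider a reference experiment in which $V_i=\lambda g(Z)/\sqrt d+N_i$, with $Z\sim\gamma$ independent of $z^*$ and the noise. There $\pi_j$ is the true posterior of $Z$ given $V_1,\dots,V_j$, and its average is $\gamma$.

The measurement map for $V_1,\dots,V_j$ is $\lambda L$-Lipschitz, so Lemma 5 bounds $\mathbb E\omega(\pi_j)$. Equation (12) bounds $\mathbb E\pi_j(e^{2|W|})$. For the remaining condition, let $p_z$ be the density of $V_j$ given $Z=z$, and let $\bar p$ be its average under $\pi_{j-1}$. By Jensen's inequality and (11),
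$$
\begin{aligned}
\mathbb E\chi(\pi_{j-1}|\pi_j)&=\mathbb E\iint\frac{\bar p(v)^2}{p_z(v)}\,dv\,\pi_{j-1}(dz)\\
&\le\mathbb E\iint e^{\lambda^2|g(z)-g(z')|^2/d}\,\pi_{j-1}(dz)\,\pi_{j-1}(dz')\le\gamma\big(e^{4\lambda^2|g|^2/d}\big)\le5 .
\end{aligned}
$$
By Markov's inequality, the reference probability of not being good is at most
$$
O(d^4)\,2^{-K/2}R^{16}+5d/R+4d\,e^{768\Delta^2}R^{-1/2}\le R^{-1/3}.
$$

Now apply Lemma 6 with $b=\lambda$ and $G=(g,\dots,g)/\sqrt d$, which is $L$-Lipschitz with Jacobian of rank at most $m$. If $a=1/s$, goodness depends only on $V$, and the lemma applies directly. If $a=0$, then $V$ is independent of $z^*$ in both experiments, so we apply the lemma for each $z^*$ and use concavity of the square root. In either case, the actual probability of not being good is at most $e^{9\Delta^2}R^{-1/6}\le\varepsilon/2$.

**Following the path.** Fix a good outcome and put $W_j=(j/d)W$. The third condition gives
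$$
\chi(\pi_j|\mu_j)=\pi_j(e^{W_j})\,\pi_j(e^{-W_j})\le R,\qquad\chi(\mu_j|\pi_j)\le\pi_j(e^{2W_j})\,\pi_j(e^{-2W_j})\le R .
$$
Let $P_j$ be the update at stage $j$, and let $\varphi=P_j^\tau\mathbf 1_B$ for an arbitrary event $B$. By (6) and (7),
$$\mathcal E_{\pi_j}(\varphi)\le\sqrt{4R/\tau}<16^{-K}.$$
The first condition then shows that $F=|\varphi-\pi_j(\varphi)|$ satisfies $\pi_j(F)\le R^{-8}$. Three applications of (7) give
$$
\mu_j(F)\le R^{-7/2},\qquad\pi_{j-1}(F)\le R^{-7/2},\qquad\mu_{j-1}(F)\le R^{-5/4}.
$$
Since $\mu_j$ is stationary for $P_j$,
$$
|(\mu_{j-1}P_j^\tau)(B)-\mu_j(B)|=|\mu_{j-1}(\varphi)-\mu_j(\varphi)|\le\mu_{j-1}(F)+\mu_j(F)\le2/R .
$$
Markov kernels contract total variation, so after $d$ stages the output law is within $2d/R\le\varepsilon/2$ of $\mu_y$. Outcomes that are not good contribute at most $\varepsilon/2$. Finally, averaging over $(z^*,\xi,\zeta)$ given $y$ cannot increase the distance to $\mu_y$. Hence Algorithm 1 has error $\varepsilon$. ∎
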